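# On the Limits of the Minimax Optimality of Wide ReLU Networks on General Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the minimax optimality of early-stopped wide ReLU networks on $\mathbb R^d$ extends. Li, Yu, Chen and Lin (2024) obtained the minimax rate for sub-Gaussian inputs and bounded targets in the interpolation space $[\mathcal H]^s$ of the neural tangent kernel (NTK). They required $s>1/(d+1)$ and expected this restriction to be removable. For $d\ge2$ and inputs with tail index $\gamma>2$, we find the exact worst-case exponent of the NTK gradient flow. It falls below the minimax exponent when $s<\frac1{d+1}+\frac2{\gamma-2}$. If $\gamma<4$, it also does so for all large $s$, so gradient flow saturates. These lower bounds use bounded targets and hold for all stopping times at once. We also show that, in every even dimension $d\ge6$, the threshold $1/(d+1)$ cannot be lowered even under the original hypotheses.

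## 1. Introduction

Much of our understanding of over-parameterized neural networks comes from the NTK of Jacot et al. (2018). A sufficiently wide network follows the gradient flow of a kernel regression, so its statistical behavior can be studied through the kernel.

For multilayer ReLU networks on $\mathbb R^d$, Li, Yu, Chen and Lin (2024), cited below as [LYCL], carried out this program in two steps. Write
$$\beta=\frac{d+1}{d},\qquad \rho=\frac{s\beta}{s\beta+1},\qquad t_{\rm op}=n^{\beta/(s\beta+1)}.$$
Their Theorem 10 shows that the NTK has eigenvalues $\lambda_i\asymp i^{-\beta}$ for every Riemann-integrable input density satisfying
$$p(x)\le C(1+|x|^2)^{-(d+3)/2}.\tag{1}$$
Their Proposition 13 shows that the network stopped at time $t_{\rm op}$ attains the minimax rate $n^{-\rho}$ for bounded targets in $[\mathcal H]^s$.

The second result assumes more than the first. The inputs must be sub-Gaussian with a bounded density, and $s$ must exceed $1/(d+1)$. Their Remark 19 suggests that the restriction on $s$ is technical, and their Remark 15 stresses that no upper limit on $s$ is needed.

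In this work, we show that the tail and smoothness restrictions are two parts of one phase diagram. Suppose that $\mu(|x|>r)=O(r^{-\gamma})$, and put $\theta=1-2/\gamma$. The worst-case rate of the optimally stopped flow is $n^{-E+o(1)}$, where
$$E=\min\Big\{\rho,\ \ s\theta,\ \ 3\theta,\ \ \frac{\beta+2\theta}{\beta+1}\Big\}.\tag{2}$$
On bounded targets, a series estimator attains $n^{-\rho}$ for every one of these distributions. The loss is therefore caused by the training method.

### 1.1 Related works

**Rates for wide networks.** Lai et al. (2023) treated two-layer networks on an interval, and [LYCL] treated deep networks on $\mathbb R^d$. Yang and Li (2024a,b) obtained sharp rates for distributions on the sphere, and for distributions on $\mathbb R^d$ after the inputs are normalized. Normalization makes the kernel bounded, whereas the NTK on $\mathbb R^d$ grows linearly in each argument. We know of no earlier sharp tail condition for this kernel.

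**Misspecification and saturation.** For bounded kernels, gradient flow attains $n^{-\rho}$ when $s>1-1/\beta=1/(d+1)$. Below this threshold, the general bound is $n^{-s}$ up to logarithms (Lin et al., 2020). An embedding condition lowers the threshold (Pillaud-Vivien et al., 2018; Fischer and Steinwart, 2020; Zhang et al., 2024). Those upper bounds leave open whether the threshold is real for the NTK with bounded targets. Kernel ridge regression saturates at $s=2$ (Li et al., 2023), and the absence of saturation is regarded as an advantage of gradient flow (for example, Cheng et al., 2026). We show that this advantage requires $\gamma\ge4$.

**Rare inputs and unstable extrapolation.** Several ingredients of our examples are familiar.

- Rare large inputs can defeat linear least squares (Mourtada et al., 2021).
- Wide ReLU networks extrapolate linearly (Xu et al., 2021).
- The stability of kernel interpolation depends on the separation of the nodes (De Marchi and Schaback, 2010).
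- Combining hard instances at widely separated sample sizes is a classical device (Györfi et al., 2002).

Our upper bound adapts the operator arguments of Blanchard and Mücke (2018) and Lin et al. (2020).

### 1.2 Our contributions

The main contribution is the lower bound in (2), proved for every depth $L\ge2$ and every $d\ge2$, together with a matching upper bound. In particular, under (1), the minimax exponent of [LYCL, Proposition 13] survives exactly for
$$2+\tfrac1{d+1}\le s\le5-\tfrac2{d+1}.$$

A second contribution is a counterexample that satisfies every hypothesis of that proposition except $s>1/(d+1)$. The key technical step, used in both results, is to show that bounded labels on a thin annulus prescribe a large derivative of order $\lfloor d/2\rfloor$. The fitted function carries this derivative into a region that contains no sample.

### 1.3 Notations

Throughout, $d\ge2$ and $\nu=(d+1)/2$. We write $|x|$ for the Euclidean norm, $\tilde x=(x,1)$ and $\Phi(x)=\tilde x/|\tilde x|\in\mathbb S^d$. The $L^2$ Sobolev spaces are denoted by $H^a$. The positive constants $c$ and $C$ may change between occurrences.

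## 2. Analysis of the Learning Rate

### 2.1 The kernel and the gradient flow

Let $\kappa_0(u)=1-\pi^{-1}\arccos u$ and $\kappa_1(u)=u\kappa_0(u)+\pi^{-1}\sqrt{1-u^2}$. Let $\kappa_1^{(r)}$ be the $r$-fold composition of $\kappa_1$, and put
$$K_0(u)=\sum_{r=0}^L\kappa_1^{(r)}(u)\prod_{j=r}^{L-1}\kappa_0\big(\kappa_1^{(j)}(u)\big).$$
The NTK of the network in [LYCL], with $L\ge2$ hidden layers, is
$$K^{\rm NT}(x,x')=|\tilde x||\tilde x'|\,G(\Phi(x),\Phi(x')),\qquad G(\omega,\omega')=K_0(\omega\cdot\omega')+\omega_{d+1}\omega'_{d+1}.$$

The kernel $G$ is smooth off $\{\omega'=\pm\omega\}$. Also $K_0>0$. Indeed, only the term $r=0$ can be negative, it exceeds $-1/\pi$, and the term $r=L$ is at least $1/\pi$.

**Proposition 1** (Bietti and Bach, 2021; Haas et al., 2023). *The eigenvalue of $K_0$ on spherical harmonics of degree $j\ge0$ is of order $(1+j)^{-(d+1)}$.*

Hence the integral operator $\mathsf G$ of $G$ on the sphere is an isomorphism $H^a\to H^{a+d+1}$ for every $a$. The RKHS $\mathcal G$ of $G$ is $H^\nu(\mathbb S^d)$ with an equivalent norm, and $\mathcal G\subset C^{1/2}$. Unmarked norms and inner products refer to $\mathcal G$.

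Put $\xi_x=|\tilde x|G(\cdot,\Phi(x))$ and
$$Jg(x)=\langle g,\xi_x\rangle=|\tilde x|\,g(\Phi(x)).$$
For a measure $\pi$ on $\mathbb R^d$, let
$$T_\pi=\int\xi_x\otimes\xi_x\,d\pi,\qquad \|g\|_\pi^2=\langle g,T_\pi g\rangle=\|Jg\|^2_{L^2(\pi)}.$$
We call $\int|\tilde x|^2d\pi$ the *weight* of $\pi$, and $\Phi_*(|\tilde x|^2\pi)$ its *lift* to the sphere. We write $T$ for $T_\mu$ and $T_n$ for its empirical version.

The positive eigenvalues $\lambda_i$ of $T$ are those of the NTK on $L^2(\mu)$. If $u_i$ are the orthonormal eigenvectors, then $\phi_i=\lambda_i^{-1/2}Ju_i$ are orthonormal in $L^2(\mu)$. The space $[\mathcal H]^s$ is defined by the norm $\|\sum a_i\phi_i\|^2_{[\mathcal H]^s}=\sum\lambda_i^{-s}a_i^2$. Hölder's inequality gives
$$\|Jg\|_{[\mathcal H]^s}\le\|g\|_\mu^{1-s}\|g\|^s\qquad(0<s\le1).\tag{3}$$
Let $\mathcal F_s(\mu)$ be the set of functions of norm at most one in both $[\mathcal H]^s$ and $L^\infty(\mu)$.

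We observe $y_i=f^*(x_i)+\varepsilon_i$ for $i\le n$. The inputs $X=(x_i)$ are i.i.d. with law $\mu$. The noise is i.i.d., centered, independent of $X$, and has variance $\sigma^2>0$. The NTK gradient flow is
$$\hat f_t=J\varphi_t(T_n)\frac1n\sum_iy_i\xi_{x_i},\qquad\varphi_t(u)=\frac{1-e^{-tu}}u.$$
Its risk $\mathcal R_n(t,f^*)=\mathbb E[\|\hat f_t-f^*\|^2_{L^2(\mu)}\mid X]$ equals $\mathrm{Bias}^2+\mathrm{Var}$, where
$$\mathrm{Var}=\frac{\sigma^2}n\operatorname{tr}\big(TT_n\varphi_t(T_n)^2\big),\qquad \mathrm{Bias}=\|e^{-tT_n}g\|_\mu\quad\text{if }f^*=Jg.\tag{4}$$

For $2<\gamma<\infty$, let $\mathcal P_\gamma$ consist of the distributions satisfying $\mu(|x|>r)\le Ar^{-\gamma}$ for some $A$. Let $\mathcal P_\infty$ consist of the sub-Gaussian distributions, for which we set $\theta=1$.

### 2.2 Preliminary results

The first estimate belongs to the theory of Birman and Solomyak (1977). We include a short proof.

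**Lemma 2.** *If $\mu$ has a finite second moment, then $\operatorname{tr}T(T+\lambda)^{-1}\le C\lambda^{-1/\beta}$ for $0<\lambda\le1$. Consequently, $\lambda_i\le Ci^{-\beta}$.*

*Proof.* Let $\Pi$ be the projection onto the span of $G(\cdot,\omega)$, with $\omega$ ranging over an $h$-net of the sphere. Since $\mathcal G\subset C^{1/2}$, we have $\|(1-\Pi)\xi_x\|^2\le Ch|\tilde x|^2$. The trace is therefore at most $Ch^{-d}+Ch/\lambda$. Take $h=\lambda^{1/(d+1)}$. ∎

Now estimate the first $N$ coefficients of $f^*\in\mathcal F_s(\mu)$ by $n^{-1}\sum_jy_j\phi_i(x_j)$. The expected squared error is at most $\lambda_{N+1}^s+(1+\sigma^2)N/n$. Thus **the minimax risk on $\mathcal F_s(\mu)$ is $O(n^{-\rho})$ for every $\mu$ with a finite second moment.**

We also use the following form of the operator Bernstein inequality (see Rudi et al., 2015).

**Lemma 3.** *Let $\xi$ be a random vector in a separable Hilbert space, with $S=\mathbb E\,\xi\otimes\xi$ of trace class. Let $S_n$ be the empirical version of $S$ from $n$ independent copies. Suppose that $0<\lambda\le\|S\|$ and that $\|(S+\lambda)^{-1/2}\xi\|^2\le M$ almost surely, where $M\ge1$. If $n\ge CM\ln(8\operatorname{tr}S/(\lambda\delta))$, then with probability at least $1-\delta$,*
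$$\tfrac34(S+\lambda)\preceq S_n+\lambda\preceq\tfrac54(S+\lambda).$$

**Lemma 4.** *Let $\mu\in\mathcal P_\gamma$ with $\gamma<\infty$, and let $n^{-\theta}\ln^3n\le\lambda=o(1)$. With probability tending to one,*
$$\tfrac12(T+\lambda)\preceq T_n+\lambda\preceq\tfrac32(T+\lambda).\tag{5}$$
*Moreover, $\|T_n-T\|_{\rm HS}=O_P((n^{-1/2}+n^{-\theta})\ln n)$. Both statements are uniform in $\mu$ for a given tail constant $A$.*

*Proof.* Put $R=(n\ln n)^{1/\gamma}$. With probability tending to one, all inputs satisfy $|x_i|\le R$. Take $\xi=\xi_x\mathbf 1\{|x|\le R\}$ in Lemma 3. Then
$$\operatorname{tr}(T-S)\le CR^{2-\gamma}\le Cn^{-\theta}=o(\lambda),$$
and we may take $M=CR^2/\lambda\le Cn/\ln^2n$. This proves (5). Finally,
$$\mathbb E\|S_n-S\|_{\rm HS}^2\le n^{-1}\mathbb E\|\xi\|^4\le Cn^{-1}(1+R^{4-\gamma})\ln n\le C(n^{-1}+n^{-2\theta})\ln^2n.\qquad∎$$

### 2.3 The exact exponent

Define
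$$s_-=\frac1{d+1}+\frac2{\gamma-2},\qquad s_+=\begin{cases}\dfrac{\gamma+2(\gamma-2)/\beta}{4-\gamma},&\gamma<4,\\[2mm] \infty,&\gamma\ge4.\end{cases}$$
The inequality $s\ge s_-$ is equivalent to $\theta\ge\rho/s$. The inequality $s\le s_+$ is equivalent to $2\theta\ge\rho-\rho/s$, and also to $(\beta+2\theta)/(\beta+1)\ge\rho$. Together they imply $3\theta\ge\rho$. Hence $E=\rho$ exactly when $s_-\le s\le s_+$.

**Theorem 5.** *Let $\mu\in\mathcal P_\gamma$ with $2<\gamma<\infty$, and let $s>0$. There are deterministic times $t_n$ such that*
$$\mathcal R_n(t_n,f^*)=O_P\big(n^{-E}(\ln n)^C\big),$$
*uniformly over the unit ball of $[\mathcal H]^s$. If $s_-<s<s_+$, then $\mathcal R_n(t_{\rm op},f^*)=O_P(n^{-\rho})$.*

The proof is in Appendix A. A sub-Gaussian distribution is covered by taking $\gamma$ large. Our main result is the converse.

**Theorem 6.** *Let $2<\gamma\le\infty$ and $s>0$, and suppose that $E<\rho$. There is a radial distribution $\mu\in\mathcal P_\gamma$ with a piecewise constant density $p$ and the following property. Along an infinite sequence of sample sizes, there are targets $f_n\in\mathcal F_s(\mu)$ with*
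$$\mathbb P\Big(\inf_{t\ge0}\mathcal R_n(t,f_n)\ge n^{-E-o(1)}\Big)\ge\frac13.$$
*If $\gamma<\infty$ and $s>1/(2\lfloor d/2\rfloor+1)$, we can also require $p(x)\le C|\tilde x|^{-d-\gamma}$.*

When $\lambda_i\asymp i^{-\beta}$ and the noise is Gaussian, no estimator improves on $n^{-\rho}$ over the unit ball of $[\mathcal H]^s$ (Blanchard and Mücke, 2018; Zhang et al., 2024). So $E$ is the exact worst-case exponent over $\mathcal P_\gamma$ in every regime.

For $\gamma<4$, the exponent $E$ stays bounded away from $1$ as $s\to\infty$. The targets that witness this saturation are combinations of just two eigenfunctions.

## 3. Application: The Range of Optimality of Over-parameterized Networks

### 3.1 Densities with the standard eigenvalue decay

**Corollary 7.** *Let $s>1/(d+1)$.*

1. *If $2+\frac1{d+1}<s<5-\frac2{d+1}$, the flow stopped at $t_{\rm op}$ attains $n^{-\rho}$ for every density satisfying (1).*
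2. *If $s$ lies outside the closure of this interval, there is a Riemann-integrable density satisfying (1) for which even the best stopping time misses $n^{-\rho}$ by a power of $n$ on $\mathcal F_s(\mu)$, in the sense of Theorem 6.*

*However large $s$ is, the worst-case exponent under (1) is at most $(5d+3)/(6d+3)$.*

*Proof.* Condition (1) implies $\mu\in\mathcal P_3$. For $s>1/d$, apply Theorems 5 and 6 with $\gamma=3$. For $1/(d+1)<s\le1/d$, apply Theorem 6 with $s'$ slightly larger than $1/d$. Then $c\mathcal F_{s'}\subset\mathcal F_s$ and $s'/3<1/(d+1)<\rho$. ∎

### 3.2 The threshold $1/(d+1)$

For sub-Gaussian inputs and $s<1/(d+1)$, Theorem 6 gives the lower bound $n^{-s-o(1)}$ in every dimension $d\ge2$, but with an unbounded density. The next result keeps the density bounded and uses a single target.

**Theorem 8.** *Let $d\ge6$ be even, let $0<s<1/(d+1)$, and let $t_n\ge ct_{\rm op}$ be deterministic. There are a sub-Gaussian distribution $\mu$ with a bounded Riemann-integrable density and a function $f^*\in\mathcal F_s(\mu)$ such that, for infinitely many $n$,*
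$$\mathbb P\big(\mathcal R_n(t_n,f^*)\ge(\ln n)^{(d-5)/2}\,n^{-\rho}\big)\ge\frac16.$$

### 3.3 Networks of finite width

Suppose that the noise is Gaussian. Given $X$, the realized squared error is a nonnegative quadratic polynomial in the noise. The inequality of Carbery and Wright (2001) then gives
$$\mathbb P\big(\|\hat f_t-f^*\|^2_{L^2(\mu)}\le\eta\,\mathcal R_n(t,f^*)\mid X\big)\le C\sqrt\eta.$$
Thus, after a change of constants, Theorem 8 holds for the realized error. Theorem 6 holds for the realized error simultaneously over any $n^{o(1)}$ deterministic candidate times, such as a geometric cross-validation grid.

Let $\hat f_t^{\rm NN}$ be the network of [LYCL]. By their Lemma 12, for fixed data with distinct inputs and every $r$,
$$\sup_{t\ge0}\sup_{|x|\le r}|\hat f^{\rm NN}_t(x)-\hat f_t(x)|\to0$$
in probability as the width grows. For fixed data and finitely many times, a large ball carries at least half of each squared error. The lower bounds therefore pass to all sufficiently wide networks.

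In particular, for even $d\ge6$, [LYCL, Proposition 13] does not extend to any $s<1/(d+1)$.

## 4. Proof of the Lower Bounds

### 4.1 Zonal functions

The *latitude* of $\omega\in\mathbb S^d$ is $z=\omega_{d+1}$. The point $\Phi(x)$ has latitude $1/|\tilde x|$, so the equator represents infinity. Let $\bar g(z)$ be the average of $g$ over latitude $z$. The map $g\mapsto\bar g$ is bounded from $H^a(\mathbb S^d)$ to $H^a(-\frac12,\frac12)$ for all $a\ge0$.

A function is *zonal* if it depends only on $z$, and we then write $g(z)$. The group $O(d)$ acts unitarily on $\mathcal G$. For radial $\pi$, the operator $T_\pi$ and its spectral projections therefore preserve zonal functions.

Define $\zeta\in\mathcal G$ by $\langle\zeta,g\rangle=\bar g(0)$. This function is zonal, and it is positive because $K_0>0$. For a radial measure $\pi$ of weight $W$, let $\zeta_\pi$ represent averaging over the lift of $\pi$. Then
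$$|\langle\zeta_\pi,g\rangle|\le W^{-1/2}\|g\|_\pi,\qquad\|\zeta_\pi-\zeta\|\le Cr^{-1/2}\ \text{ if }\pi\text{ is supported on }\{|x|\ge r\}.\tag{6}$$

**Lemma 9.** *Let $g$ be zonal, with $g(0)=0$ and $g\in\operatorname{Ran}\mathbf 1_{[\tau,\infty)}(T)$, where $0<\tau\le1$. For every $\epsilon\in(0,1)$,*
$$\|Jg\|_{[\mathcal H]^s}\le C\tau^{-(s-1)_+/2}\|g\|,\qquad\|Jg\|_\infty\le C_\epsilon\tau^{-\epsilon}\|g\|.$$

*Proof.* The first bound follows from the definition. Finite measures belong to $H^{-d/2-1/4}$, so $T$ maps $\mathcal G$ boundedly into $H^{\nu+1/4}$. Hence $\|g\|_{H^{\nu+1/4}}\le C\|g\|/\tau$. Interpolation gives $\|g\|_{H^{\nu+\epsilon/4}}\le C\tau^{-\epsilon}\|g\|$. Since $\nu\ge3/2$, this bounds $g'$ near $z=0$. It remains to note that $Jg=g(z)/z$. ∎

### 4.2 Towers of rings

A *ring* is a uniform measure on an annulus $\{r\le|x|\le r'\}$ with $r<r'\le2r$. Unless stated otherwise, $r'=2r$.

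A *tower* is a finite or infinite sum of rings whose inner radii satisfy $r_1=1$ and $r_{i+1}\ge4r_i$. Its first ring has mass one. Its $i$-th ring has mass at most $r_i^{-\gamma}$, or at most $e^{1-r_i^2}$ if $\gamma=\infty$. The total mass $Z$ lies in $[1,2]$. The normalized tower $\mu$ belongs to $\mathcal P_\gamma$ with a uniform tail constant, and $\|g\|_\pi\le\sqrt2\|g\|_\mu$ for every part $\pi$ of the tower.

We build the tower in stages.

1. A stage starts with a finite tower $\mu_0$, called the *base*, and a radius $r_0$.
2. For each large $n$, we specify finitely many new rings beyond $r_0$. One of them, the *hidden ring* $\pi_{\rm h}$, has mass $1/n$.
3. We prove the lower bound uniformly over all continuations of the tower by *later rings* beyond radius $e^n$. These have total weight $O(e^{-cn})$.
4. We fix one sufficiently large $n$ and begin the next stage with $r_0=e^n$.

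Within a stage, constants may depend on $\mu_0$ and $r_0$, and limits are taken as $n\to\infty$. For Theorem 6, it suffices to prove the bound $n^{-E-\epsilon}$ within a stage for every $\epsilon>0$. We then use $\epsilon=1/j$ at stage $j$.

Let $\mu'$ be the sum of the base and the new rings other than $\pi_{\rm h}$. Let $U$ be the event that every input lies in the support of $\mu'$. Then
$$\mathbb P(U)\ge e^{-1}-o(1).$$

Write $T_0=T_{\mu_0}$. Let $P$ be the projection onto $\mathcal Z=\ker T_0$, the space of functions that vanish on the lifted base. A smooth bump around the equator shows that $P\zeta\ne0$.

We have $\mathcal Z^\perp=\overline{\operatorname{Ran}T_0}$ and $|\langle T_0g,u\rangle|\le\|g\|_{\mu_0}\|u\|_{\mu_0}$. Hence, for $v$ in a compact subset of $\mathcal Z^\perp$ and all $u\in\mathcal G$,
$$|\langle v,u\rangle|\le B\|u\|_{\mu_0}+\eta(B)\|u\|,\qquad\text{where }\eta(B)\to0\text{ as }B\to\infty.\tag{7}$$

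The next lemma handles all stopping times at once. It shows that the flow either underfits on $\mu'$ or extrapolates wrongly to the hidden ring.

**Lemma 10.** *Let $w$ be the weight of $\pi_{\rm h}$, and let $g=v-\chi$. Suppose that $\chi$ vanishes on the lift of $\mu'$, that $|\langle\zeta_{\pi_{\rm h}},\chi\rangle|\ge c$, and that*
$$|\langle v,u\rangle|\le Cw^{-1/2}\|u\|_{\mu'}+o(1)\|u\|\qquad\text{for all }u\in\mathcal G.$$
*Then, for large $n$, we have $\inf_t\|e^{-tT_n}g\|_\mu^2\ge c'w$ on $U$.*

*Proof.* Put $Q=e^{-tT_n}$ and write $\|Qg\|_\mu=\delta\sqrt w$. On $U$ we have $Q\chi=\chi$, so $\|Qv\|_{\mu'}=\|Qg\|_{\mu'}$. Since $0\preceq Q\preceq1$,
$$\|Qv\|^2\le\langle v,Qv\rangle\le C\delta+o(1)\|Qv\|.$$
Thus $\|Qv\|\le C\sqrt\delta+o(1)$. Using $\chi=Qv-Qg$ and (6), we obtain $c\le C\sqrt\delta+\sqrt2\,\delta+o(1)$. So $\delta$ is bounded below. ∎

### 4.3 The main lemma

Choose a small $z_*\in(0,1/4)$ such that the lifted base lies in $\{z\ge2z_*\}$. We also require latitudes in $(0,z_*]$ to correspond to radii beyond $r_0$ and beyond four times those of the base. Put $k=\lfloor d/2\rfloor\ge1$, so that $k<\nu\le k+1$.

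**Lemma 11.** *For $0\le z\le z_*/2$ and small $H>0$, there are zonal functions $v=v_{z,H}\in\mathcal Z$ with the following properties.*

*(a) We have $\|v\|^2\le C\ln(1/H)$ and $\|v\|_{C^{1/4}}\le C$. On $[z-H,z+H]$ we have $|v|\le CH^k\ln(1/H)$.*

*(b) Let $H\le z/4$, and let $\pi$ be a ring of weight $W$ with latitudes $[z-H,z+H]$. Put $B=H^{-k}W^{-1/2}$. Then*
$$|\langle v,u\rangle|\le CB\|u\|_{\mu_0+\pi}+\eta(B)\|u\|\qquad\text{for all }u\in\mathcal G.$$

*(c) There is $z_->0$ such that, for every small $H$, some $z\in[z_-,z_*/2]$ satisfies $|v_{z,H}(0)|\ge c$.*

*(d) If $d$ is even, every sequence $(z,H)\to(0,0)$ has a subsequence along which $|v_{z,H}|\ge c$ on a fixed nondegenerate interval $\mathcal I_1\Subset(0,z_*)$.*

*Proof.* Let $\mathcal I=[-z_*,z_*]$. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi\ge0$ and $\int\psi=1$. For $0\le j\le k$, define the zonal function $\ell_j$ by
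$$\langle\ell_j,g\rangle=\int\psi(\tau)\bar g^{(j)}(z+H\tau)\,d\tau=(-H)^{-j}\int\psi^{(j)}(\tau)\bar g(z+H\tau)\,d\tau.\tag{8}$$
Note that $\partial_z\ell_j=\ell_{j+1}$ for $j<k$. We first record three facts, all uniform in $z$ and $H$.

*(i) Bounds on $\ell_j$.* The functional (8) is uniformly bounded on $H^{j+3/4}(\mathbb S^d)$. By Proposition 1, $\ell_j$ is bounded in $H^{d-j+1/4}$, and hence in $C^{1/4}$. For $j<k$, it is also bounded in $\mathcal G$ and in $C^k(\mathcal I)$. The one-dimensional Fourier transform gives
$$\|\ell_k\|^2\le C\int_{\mathbb R}\frac{\tau^{2k}|\hat\psi(H\tau)|^2}{(1+\tau^2)^\nu}\,d\tau\le C\ln(1/H).$$

*(ii) Compactness.* Every element of $\mathcal Z^\perp$ is $\mathsf G\phi$ for some $\phi\in H^{-\nu}$ supported on the lifted base. The band of latitudes $\mathcal I$ avoids this support and its antipode, so $G$ is smooth on the product of the two sets. The map $g\mapsto\overline{(1-P)g}$ is therefore compact from $\mathcal G$ to $C^k(\mathcal I)$. Its adjoint is also compact, and the functionals (8) are uniformly bounded on $C^k(\m athcal I)$. Hence the vectors $(1-P)\ell_j$, $j\le k$, stay in a compact subset of $\mathcal Z^\perp$.

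*(iii) Independence.* Multiply the monomials $(\cdot-z)^i/i!$, $i<k$, by a fixed smooth cutoff supported in $\mathcal I$ and equal to one on $[-3z_*/4,3z_*/4]$. The resulting functions are bounded in $\mathcal Z$. Their inner products with $\ell_0,\dots,\ell_{k-1}$ form the identity matrix up to $O(H)$. So the Gram matrix of $P\ell_0,\dots,P\ell_{k-1}$ has smallest eigenvalue at least $c$.

Now define
$$v=P\Big(\ell_k-\sum_{j<k}b_j\ell_j\Big),$$
where the $b_j$ are chosen to make $v$ orthogonal to $P\ell_0,\dots,P\ell_{k-1}$. For $j<k$, the numbers
$$\langle P\ell_k,\ell_j\rangle=\langle\ell_k,\ell_j\rangle-\langle(1-P)\ell_k,\ell_j\rangle$$
are bounded, by (i) and (ii). By (iii), the $b_j$ are bounded as well.

*Proof of (a).* The two norm bounds follow from (i) and (ii). The Bramble–Hilbert lemma on $(-1,1)$ gives
$$\|u\|_\infty\le C\sum_{j\le k}\Big|\int\psi u^{(j)}\Big|+C|u|_{H^\nu},$$
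where $|u|_{H^\nu}$ is the top-order seminorm. Apply this to $u(\tau)=v(z+H\tau)$. We have $\langle\ell_j,v\rangle=0$ for $j<k$, and $\langle\ell_k,v\rangle=\|v\|^2$. On $[z-H,z+H]$ we obtain
$$|v|\le CH^k\|v\|^2+CH^{d/2}\|v\|\le CH^k\ln(1/H).$$

*Proof of (b).* Under the lift of $\pi$, the latitude has density of order $W/H$ on $[z-H,z+H]$. By (8) and Cauchy–Schwarz,
$$|\langle\ell_j,u\rangle|\le CH^{-j}W^{-1/2}\|u\|_\pi.$$
The difference between $v$ and $\ell_k-\sum b_j\ell_j$ is handled by (ii) and (7).

*Proof of (c).* Consider
$$V(z)=\min_a\Big\|P\zeta-\sum_{j<k}a_jP\ell_j\Big\|^2.$$
By (iii), the minimizer is bounded and depends smoothly on $z$. Its residual $u$ is orthogonal to $P\ell_j$ for all $j<k$. Differentiating in $z$ gives
$$V'(z)=-2a_{k-1}\langle u,P\ell_k\rangle=-2a_{k-1}\langle P\zeta,v\rangle=-2a_{k-1}v_{z,H}(0).$$

Testing the residual against a bump supported in $(-z_*/4,z_*/4)$ shows that $V(z_*/2)\ge c$. On the other hand, $V(z)\le\|\zeta-\ell_0\|^2\le C(z+H)$. Choose $z_-$ small and apply the mean value theorem on $[z_-,z_*/2]$.

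*Proof of (d).* Now $\nu=k+\frac12$. Let $F$ be the image under $\mathsf G$ of the distribution $g\mapsto\bar g^{(k)}(0)$. By (i), (ii) and compactness, a subsequence of $v_{z,H}$ converges uniformly to $F-F_1$, for some $F_1\in C^k(\mathcal I)$. It suffices to show that $F-F_1$ does not vanish identically on $(0,z_*)$.

Suppose that it does. Then $F^{(k)}$ is bounded on $(0,z_*)$. Since $F\in H^{k+1/4}$, this derivative belongs to $L^2(\mathcal I)$. It is even, because $G$ is invariant under reflection in the equator. So $F^{(k)}$ is bounded on $\mathcal I$.

Consider $\ell_k$ with $z=0$. By the symmetry of $G$,
$$\ell_k^{(k)}(0)=\int\psi(\tau)F^{(k)}(H\tau)\,d\tau=O(1).$$
The Fourier computation in (i), with $k+\frac14$ in place of $\nu$, bounds the functional (8) on $H^{k+1/4}$ by $CH^{-1/4}$. Hence $\|\ell_k\|_{H^{k+3/4}}\le CH^{-1/4}$, and $\ell_k^{(k)}$ oscillates by $O(1)$ on $[-H,H]$. It follows that
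$$\|\ell_k\|^2=\int\psi(\tau)\ell_k^{(k)}(H\tau)\,d\tau=O(1).$$
Letting $H\to0$ would make $g\mapsto\bar g^{(k)}(0)$ bounded on $H^{k+1/2}$. This is false, since point evaluation is unbounded on $H^{1/2}(\mathbb R)$. ∎

### 4.4 The main result

**Proof of Theorem 6.** Give the hidden ring the inner radius $R=n^{1/\gamma}$, or $R=\sqrt{\ln n}$ if $\gamma=\infty$. Its weight is
$$w\asymp R^2/n=n^{-\theta+o(1)},$$
and $\zeta_{\pi_{\rm h}}\to\zeta$ by (6). There are three cases.

**Case 1: $E=s\theta$ and $s<1$.** Put $W=w^s$ and $H=w^{(1-s)/(2k)}$. Choose $z$ by Lemma 11(c), and add a thin ring of weight $W$ with latitudes $[z-H,z+H]$. Its radius stays bounded and its mass tends to zero, so it is allowed in the tower. In Lemma 11(b), we have $B=w^{-1/2}$.

Take a smooth zonal cutoff $\chi_1$ that equals one near the equator and is supported in $(-z_-/2,z_-/2)$. Put $\chi=\chi_1v$ and $g=v-\chi$. The Hölder bound in Lemma 11(a) gives $\langle\zeta_{\pi_{\rm h}},\chi\rangle=v(0)+o(1)$. Thus Lemma 10 applies.

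The function $Jg$ vanishes on every ring except the thin one. By Lemma 11(a), we have $\|g\|_\mu\le Cw^{1/2}\ln n$ and $\|g\|\le C\ln n$. Together with (3), that lemma gives
$$\|Jg\|_{L^\infty(\mu)}+\|Jg\|_{[\mathcal H]^s}\le Cw^{(1-s)/2}\ln n.$$
So $f_n=cw^{(s-1)/2}(\ln n)^{-1}Jg$ belongs to $\mathcal F_s(\mu)$. On $U$, its squared bias is at least $cw^s/\ln^2n$ for every $t$.

The density of the thin ring is of order $W/H$, which tends to zero if $s>1/(2k+1)$. All other rings in this proof have $r'=2r$ and thus density $O(r^{-d-\gamma})$ when $\gamma<\infty$. This proves the assertion about $p$.

**Case 2: $E=s\theta$ and $s\ge1$.** We add only the hidden ring. Put $\tau=w/\ln n$ and $\Pi=\mathbf 1_{[\tau,\infty)}(T)$.

By (6), $\|(1-\Pi)\zeta_{\pi_{\rm h}}\|\le(2\tau/w)^{1/2}$, so $\Pi\zeta\to\zeta$. Similarly, $\Pi T_0\zeta\to T_0\zeta$. Since $\langle\zeta,T_0\zeta\rangle>0$, there are numbers $a_n$ converging to some $a$ such that
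$$g=\Pi(\zeta-a_nT_0\zeta)\quad\text{satisfies}\quad g(0)=0.$$

Take $\chi=-P\zeta$ and $v=g+\chi$. Then
$$v\to(1-P)\zeta-aT_0\zeta\in\mathcal Z^\perp,\qquad\langle\zeta_{\pi_{\rm h}},\chi\rangle\to-\|P\zeta\|^2\ne0.$$
By (7) with $B=w^{-1/2}$, Lemma 10 applies. By Lemma 9, $f_n=c_\epsilon\tau^{(s-1)/2+\epsilon}Jg$ belongs to $\mathcal F_s(\mu)$. On $U$, its squared bias is at least $n^{-(s+2\epsilon)\theta-o(1)}$ for every $t$.

**Case 3: $E<s\theta$.** Since $E<\rho<1$, we have $\theta<1/2$, that is, $\gamma<4$. Put
$$b=\frac{(1-2\theta)\beta}{\beta+1}>0.$$
Then $b+2\theta=1-b/\beta=(\beta+2\theta)/(\beta+1)$, and hence $E=2\theta+\min(b,\theta)$.

*Preparing the base.* We first arrange that $\zeta$ has nonzero components in two eigenspaces of $T_0$ with distinct positive eigenvalues. Add $a\pi$ to the base, where $\pi$ is a new ring and $a>0$ is small. The projection $\Pi$ onto the closed range of $T_0+aT_\pi$ does not depend on $a$.

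If the desired property fails, then $(T_0+aT_\pi)\zeta$ is a multiple of $\Pi\zeta$. If it failed for two values of $a$, then $T_0\zeta$ and $T_\pi\zeta$ would be linearly dependent. This is impossible, since they are images under $\mathsf G$ of nonzero measures with disjoint supports. So a suitable $a$ exists, and we include this ring in $\mu_0$.

*The rings and the target.* If $b<\theta$, add a middle ring $\pi_*$ of inner radius $r=n^{b/(\gamma-2)}=o(R)$ and mass $r^{-\gamma}$. Otherwise add no middle ring, and set $\pi_*=\pi_{\rm h}$ and $r=1$. In both cases, $\pi_*$ has weight $w_*\asymp n^{-\min(b,\theta)}$.

The operator $T$ converges in norm to a positive multiple of $T_0$. Its spectral projections near the two chosen eigenvalues therefore converge in norm and have bounded rank. By projecting $\zeta$ onto suitable eigenspaces of $T$, we find zonal unit vectors $e_1,e_2$ with
$$Te_i=\alpha_ie_i,\qquad\alpha_i\ge c,\qquad|\alpha_1-\alpha_2|\ge c,\qquad e_i(0)\ge c.$$
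Put $g=e_1/e_1(0)-e_2/e_2(0)$. Then $g(0)=0$, so $f_n=cJg$ belongs to $\mathcal F_s(\mu)$ by Lemma 9.

*The effect of the missing ring.* Conditionally on $U$, the inputs are i.i.d. from the normalization of $\mu'$. The mean squared Hilbert–Schmidt fluctuation of $T_n$ is at most $C(1+r^{4-\gamma})/n$. This is $o(w^2)$, because $w^2\asymp R^{4-\gamma}/n$. The normalization and the later rings change the operator by $O(1/n)=o(w)$.

After removing an event of vanishing probability from $U$, we therefore have $T-T_n=Z^{-1}T_{\pi_{\rm h}}+o(w)$. Since $e_i$ is zonal and uniformly Hölder continuous,
$$(\alpha_i-T_n)e_i=Z^{-1}w\,e_i(0)\zeta+o(w).\tag{9}$$

Let $D_i(u)=(e^{-tu}-e^{-t\alpha_i})/(\alpha_i-u)$. Then
$$e^{-tT_n}e_i=e^{-t\alpha_i}e_i+D_i(T_n)(\alpha_i-T_n)e_i.\tag{10}$$
For $u\ge0$, we have $0\le D_i(u)\le1/\alpha_i$ and
$$|\alpha_iD_i(u)-e^{-tu}|=\Big|\frac{ue^{-tu}-\alpha_ie^{-t\alpha_i}}{\alpha_i-u}\Big|\le\frac Ct.$$
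The last bound follows from $ue^{-tu}\le1/t$ when $u\le\alpha_i/2$, and from the mean value theorem otherwise. In particular, $\|e^{-tT_n}e_i\|\le e^{-ct}+Cw$.

Let $\zeta^*$ be the component of $\zeta_{\pi_*}$ orthogonal to $e_1$ and $e_2$. By (6) and $|\langle e_i,u\rangle|\le C\|u\|_\mu$,
$$|\langle\zeta^*,u\rangle|\le Cw_*^{-1/2}\|u\|_\mu.\tag{11}$$
Combining (9), (10) and $\zeta_{\pi_*}\to\zeta$, we obtain, uniformly in $t\ge1$,
$$\langle\zeta^*,e^{-tT_n}g\rangle=\frac wZ\Big[\Big(\frac1{\alpha_1}-\frac1{\alpha_2}\Big)\langle\zeta,e^{-tT_n}\zeta\rangle+O(1/t)+o(1)\Big].\tag{12}$$

*The bias.* Fix a smooth zonal $\chi_0\in\mathcal Z$ that equals one near the equator. Without a middle ring, $T_n\chi_0=0$. With one, $\langle\chi_0,T_n\chi_0\rangle\le2w_*$ with probability tending to one, since its expected number of samples diverges. Moreover,
$$\|(1-e^{-tT_n})\chi_0\|^2\le t\langle\chi_0,T_n\chi_0\rangle.$$

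Put $t_*=c/w_*$ if there is a middle ring, and $t_*=\infty$ otherwise. For $t\le t_*$ we get $\langle e^{-tT_n}\zeta,\chi_0\rangle\ge1/2$, and thus
$$\langle\zeta,e^{-tT_n}\zeta\rangle\ge\|e^{-tT_n}\zeta\|^2\ge c.$$
For a large constant $t_0$, (11) and (12) now give
$$\|e^{-tT_n}g\|_\mu^2\ge cw_*w^2\asymp n^{-E}\qquad(t_0\le t\le t_*).$$
For $t\le t_0$, (10) gives $|\langle e_1,e^{-tT_n}g\rangle|\ge c$, so the bias is bounded below by a constant.

*The variance.* It remains to treat $t\ge t_*$ when $b<\theta$. By Lemma 4, we may assume (5) with $\lambda=w_*$. Every unit eigenvector $\hat u_i$ of $T_n$ with eigenvalue $\hat\lambda_i\ge\lambda$ then satisfies $\langle\hat u_i,T\hat u_i\rangle\ge\hat\lambda_i/3$.

By (5), the number of these eigenvalues is at least $\#\{i:\lambda_i\ge3\lambda\}$. Applying [LYCL, Theorem 10] to the first ring shows that this number is at least $c\lambda^{-1/\beta}$. Hence, for all $t\ge t_*$,
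$$\mathrm{Var}=\frac{\sigma^2}n\sum_i(1-e^{-t\hat\lambda_i})^2\frac{\langle\hat u_i,T\hat u_i\rangle}{\hat\lambda_i}\ge cn^{-1+b/\beta}=cn^{-E}.$$

In each case, the bound holds with probability at least $e^{-1}-o(1)>1/3$. ∎

### 4.5 Bounded sub-Gaussian densities

**Proof of Theorem 8.** We use towers with $\gamma=\infty$ and exchange the positions of the two rings of Case 1. A bounded density far from the origin has a large lift to the sphere, and this produces the logarithmic gain. Put
$$\lambda=t_{\rm op}^{-1},\quad h=\lambda^{1/(d+1)},\quad\Lambda=\ln n,\quad z=\Lambda^{-1/2}\ln\Lambda,\quad H=hz^{(d+3)/(d+1)}\ln\Lambda.$$
Note that $h^{-d}/n=n^{-\rho}$. Let $v=v_{z,H}$, and pass to the subsequence given by Lemma 11(d).

*The rings.* Place the hidden ring on a fixed annulus whose latitudes lie in $\mathcal I_1$. Add a thin ring $\pi$ with latitudes $[z-H,z+H]$ and Lebesgue density one. Its mass $h\Lambda^{O(1)}$ is polynomially small in $n$, and its radius is $o(\sqrt{\ln n})$. It is therefore allowed in the tower, and for large $n$ both new rings have density at most one.

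The weight of $\pi$ is $W\asymp z^{-d-3}H$. Since $k=d/2$, the quantity $B$ in Lemma 11(b) tends to infinity and satisfies
$$B^2\lambda\asymp z^{d+3}(h/H)^{d+1}=(\ln\Lambda)^{-(d+1)}\to0.$$

*The flow reproduces $v$.* Around every point $\omega$ in the lifted support of $\mu'$, the ball of radius $H$ has lifted mass at least $cH^d$. Averaging over this ball and using $\mathcal G\subset C^{1/2}$ gives
$$|u(\omega)|\le CH^{-d/2}\|u\|_{\mu'}+CH^{1/2}\|u\|.$$
Thus Lemma 3 applies to $\xi_x\mathbf 1\{x\in\operatorname{supp}\mu'\}$, with
$$M=Cz^{-2}(H^{-d}+H/\lambda)\le n^{1-\rho}\Lambda^{O(1)}.$$
With probability tending to one, $\|u\|^2_{\mu'}\le C\langle u,(T_n+\lambda)u\rangle$ for all $u$. Apply Lemma 11(b) to $e^{-t_nT_n}u$, for unit vectors $u$. Since $t_n\ge c/\lambda$,
$$\|e^{-t_nT_n}v\|\le CB\sqrt\lambda+\eta(B)\to0.\tag{13}$$

*The target of one stage.* Fix $\chi_1\in C_c^\infty(\frac12,2)$ equal to one near $1$. Put
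$$A_n=czH^{-d/2}/\Lambda,\qquad f=A_nJ\big(\chi_1(\cdot/z)\,v\big).$$
On the tower, $f$ is supported on the thin ring. By Lemma 11(a), $|f|\le1$ there. Multiplication by the cutoff has norm $\Lambda^{O(1)}$ on $\mathcal G$, so (3) gives
$$\|f\|_{[\mathcal H]^s}\le h^{(1-s)/2}h^{-ds/2}\Lambda^{O(1)}.$$
This tends to zero because $s<1/(d+1)$.

On $U$, the functions $f$ and $A_nJv$ agree at all inputs. The noiseless fit of $f$ is therefore $A_nJ(v-e^{-t_nT_n}v)$. By (13) and Lemma 11(d), it has absolute value at least $cA_n$ on the hidden ring, where $f=0$. For large $n$, with probability at least $1/3$, this ring contributes to the squared bias at least
$$cA_n^2/n=n^{-\rho}\Lambda^{d/2-2-1/(d+1)-o(1)}\ge n^{-\rho}\Lambda^{(d-5)/2}.\tag{14}$$

*A single target.* At stage $j$, take $n$ so large that the resulting function $f^{(j)}$ has $[\mathcal H]^s$ norm at most $2^{-j}$. Once the tower is complete, put $f^*=\sum_j\pm f^{(j)}$. The supports on the tower are disjoint, so $f^*\in\mathcal F_s(\mu)$ for every choice of signs.

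Choose the signs successively. On the event $U$ of stage $j$, the later summands do not affect the labels, and all summands vanish on the hidden ring. The bias on that ring is thus $f_{\rm old}\pm f_{\rm new}$. Here $f_{\rm old}$ is the noiseless fit of the earlier summands, and $f_{\rm new}$ is that of $f^{(j)}$.

For each sample, one of the two signs gives a norm at least that of $f_{\rm new}$. One fixed sign therefore preserves (14) with probability at least $1/6$. ∎

## 5. Conclusion

We have determined the worst-case learning exponent of the deep ReLU NTK flow on $\mathbb R^d$ for every $d\ge2$, every smoothness and every tail index $\gamma>2$. The eigenvalue decay rate alone does not decide optimality. Rough targets are limited by extrapolation into unsampled regions, and smooth targets are limited by covariance fluctuations when $\gamma<4$.

Several questions remain open.

- Our examples have lacunary densities and are hard along subsequences of sample sizes. Regular heavy tails may allow better rates.
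- Theorem 5 concerns the infinite-width predictor. We have transferred only the lower bounds to finite networks.
- For bounded sub-Gaussian densities, Theorem 8 shows only a logarithmic loss, and only in even dimensions $d\ge6$. We do not know whether the loss can be polynomial, or whether it occurs in the other dimensions.

## Appendix A. Omitted Proofs

**Proof of Theorem 5.** Put $t=1/\lambda$, where $\lambda\ge n^{-\theta}\ln^3n$ will be polynomially small in $n$. We work on the event (5), on which $\|u\|_\mu\le\sqrt2\|(T_n+\lambda)^{1/2}u\|$.

Since $u\varphi_t(u)^2\le2/(u+\lambda)$, (4) and Lemma 2 give
$$\mathrm{Var}\le C\lambda^{-1/\beta}/n.$$
We bound the bias in three ranges of $s$.

*The range $1\le s\le2$.* Write $f^*=JT^ag$ with $a=(s-1)/2$ and $\|g\|\le1$. By (5) and the Löwner–Heinz inequality, $\|(T_n+\lambda)^{-a}T^a\|\le C$. Hence
$$\mathrm{Bias}\le C\|(T_n+\lambda)^{s/2}e^{-tT_n}\|\le C\lambda^{s/2}.$$

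*The range $s<1$.* Split the eigenexpansion of $f^*$ at $\lambda$. This gives $f^*=Jg+f_1$ with $\lambda\|g\|^2+\|f_1\|^2_{L^2(\mu)}\le\lambda^s$. The first part has squared bias at most $C\lambda\|g\|^2$. The noiseless fit of $f_1$ has squared $L^2(\mu)$ norm at most $Cn^{-1}\sum_if_1(x_i)^2$, which is $O_P(\lambda^s)$. Thus $\mathrm{Bias}^2=O_P(\lambda^s)$.

*The range $s>2$.* Again write $f^*=JT^ag$, and put $\Delta=\|T-T_n\|_{\rm HS}$. We use the standard bounds
$$\|T^a-T_n^a\|\le\begin{cases}\Delta^a,&a\le1,\\ a\max(\|T\|,\|T_n\|)^{a-1}\Delta,&a>1\end{cases}$$
(see Lin et al., 2020). Splitting $T^a=T_n^a+(T^a-T_n^a)$ gives
$$\mathrm{Bias}^2\le C\lambda^s+C\lambda\Delta^{\min(s-1,2)}.$$

It remains to choose $\lambda$. For $s\le3$, take $\lambda=\max\{t_{\rm op}^{-1},n^{-\theta}\ln^3n\}$. If $s>2$, then $t_{\rm op}^{-1}\gg n^{-1/2}\ln n$, so $\Delta=o_P(\lambda)$ by Lemma 4. In all three ranges, the risk is $O_P(\lambda^s)$. This proves both claims for $s\le3$.

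For $s>3$, Lemma 4 gives
$$\mathcal R_n=O_P\big(\lambda^s+\lambda^{-1/\beta}/n+\lambda n^{-2\theta}\ln^2n\big).$$
With $b=(1-2\theta)\beta/(\beta+1)$, the choice
$$\lambda=\max\big\{n^{-\theta}\ln^3n,\ \min(t_{\rm op}^{-1},n^{-b})\big\}$$
makes every term at most $n^{-E}(\ln n)^C$.

Finally, if $s_-<s<s_+$, then $\theta>\rho/s$ and $2\theta>\rho-\rho/s$. So $\lambda=t_{\rm op}^{-1}=n^{-\rho/s}$ is admissible, and the last term is $o(n^{-\rho})$. ∎
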